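# WHY MCPC ROTATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo predictive coding (MCPC) learns from the states of a discretized Langevin chain. In a linear coder the chain's bias acts as a ridge and moves the fixed point of learning. We ask whether a nonlinear coder has a fixed point at all. We show that the weight update exerts a torque on the latent space, equal to the rate at which the chain sweeps signed area. Take a tanh decoder with at least two latents and a finite chain started at the origin. For almost every sufficiently large training set, no fixed point has a full-rank decoder Jacobian at the origin. We then find what replaces the fixed point. For a well-mixed chain with small step $\eta$, every regular likelihood maximum becomes an attracting rotation. The generated distribution converges, while the latent code turns forever. The ridge changes at first order in $\eta$, but the angular velocity is of exact order $\eta^2$. We give its leading coefficient and prove that it has maximal rank. In even latent dimension, every latent neuron's response to every input therefore averages to zero over training.

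## 1 INTRODUCTION

MCPC samples latent causes with a Langevin chain and averages the weight update over the samples (Oliviers et al., 2024; Zahid et al., 2024). The paper *Why MCPC generalizes* (Anonymous, 2026) computes the effect of this chain on a linear decoder. The effect is a ridge, and learning has a fixed point that the ridge determines. That paper also trains a tanh decoder on faces, outside its theory, and studies the latent geometry of the final weights. We ask whether such a decoder has final weights.

**Three questions.**

**Q1** Does a nonlinear MCPC network stop learning? (§§3.1–3.2)

**Q2** Does the obstruction survive when the chain is fully mixed? (§§3.3–3.4)

**Q3** What do the weights do in the long run? (§3.4)

**The idea.** Rotating the latent space leaves the likelihood unchanged. Exact inference therefore never pushes along a rotation, and $m(m-1)/2$ of the fixed-point equations hold automatically in latent dimension $m$. A discretized chain keeps the symmetry but loses detailed balance. Those equations become real constraints, and the symmetry leaves no unknowns with which to satisfy them.

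**Our contribution.** (i) We identify the torque with the chain's circulation, and rule out full-rank fixed points for every burn-in, window and step below one (Q1). (ii) We compute the stationary circulation of the unadjusted Langevin chain. It vanishes at first order in the step, and generically not at second order (Q2). (iii) We prove convergence to a steady rotation and find its angular velocity (Q3).

**Known, and new.** Existing guarantees for biased stochastic gradients place the iterates near the critical set (Tadić and Doucet, 2017; see De Bortoli et al., 2021, for Langevin bias). They do not decide whether the iterates converge. Nijkamp et al. (2020) define the short-run Langevin estimator as a root of the expected update, which presupposes that a root exists. Katsoulakis et al. (2014) bound the chain's entropy production by $O(\eta^2)$, but do not compute its circulation.

Drift along group orbits is generic among all equivariant vector fields (Field, 1980; Krupa, 1990), and that principle guides us. It does not settle our question, because here the algorithm is fixed and only the data vary. Indeed its conclusion fails for the linear coder. New here are the non-existence theorem, the circulation formula, and the proof that the rotation occurs for almost every training set.

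## 2 MODEL AND ALGORITHM

### 2.1 The tanh coder

We use the nonlinear coder of Anonymous (2026, App. E.10),

$$f(z)=W_2\tanh(W_1z),\qquad F(z)=\tfrac12|y-f(z)|^2+\tfrac12|z|^2 .$$

Here $W_1\in\mathbb R^{h\times m}$ has rows $w_j$, $W_2\in\mathbb R^{n\times h}$ has columns $v_j$, and $2\le m\le h\le n$. The weights $\theta=(W_1,W_2)$ have dimension $p=h(m+n)$. We write $p_\theta(y)$ for the model density and $\pi\propto e^{-F}$ for the posterior. The mean log-likelihood of the training set $Y=(y_1,\dots,y_N)$ is $\ell_Y$. "Almost every" refers to Lebesgue measure.

Weights are *irreducible* if all $w_j$ and $v_j$ are nonzero and $w_j\ne\pm w_k$ for $j\neq k$ (cf. Sussmann, 1992). They are *regular* if, in addition, $W_1$ and $W_2$ have full column rank.

### 2.2 Sampling and learning

Inference runs the chain

$$z_{k+1}=z_k-\eta\nabla F(z_k)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I),\quad 0<\eta<1. \tag{1}$$

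Unless stated otherwise $z_0=0$, as in the source's protocol. With burn-in $b\ge0$ and window $S\ge1$, the expected update and the learning flow are

$$V(\theta,y)=-\frac1S\sum_{k=b+1}^{b+S}\mathbb E\big[(\nabla_\theta F)(z_k)\big],\qquad \dot\theta=V_Y(\theta):=\frac1N\sum_aV(\theta,y_a). \tag{2}$$

A *fixed point* is a zero of $V_Y$. Exact posterior samples would give $V_Y=\nabla\ell_Y$.

For $R\in O(m)$ put $\theta R=(W_1R,W_2)$. For an antisymmetric matrix $A\in\mathfrak{so}(m)$, the corresponding tangent vector is $\theta A=(W_1A,0)$. We call the Frobenius product $\langle V_Y,\theta A\rangle$ the *torque*.

## 3 THE ANALYSIS ALONG THE ROTATION ORBITS

Proofs not given here are in App. A.

### 3.1 Step one — the torque is the chain's circulation

**Proposition 3.1** (Torque identity). We have $V_Y(\theta R)=V_Y(\theta)R$. If $\overline{\mathbb E}$ averages over data, window and noise, then

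$$\langle V_Y,\theta A\rangle=-\overline{\mathbb E}\,[Az_k\cdot\nabla F(z_k)]=\eta^{-1}\,\overline{\mathbb E}\,[z_{k+1}\cdot Az_k]. \tag{3}$$

*Proof.* Since $F(z;\theta R)=F(Rz;\theta)$, the chain at $\theta R$ has the law of $R^\top$ times the chain at $\theta$. This gives equivariance. Differentiating the same identity at $R=I$ gives the first equality in (3). The second follows from (1) and $z\cdot Az=0$. ∎

When $A$ generates the rotations of a coordinate plane, $z_{k+1}\cdot Az_k$ is twice the signed area swept in that plane in one step.

### 3.2 Step two — a finite chain has no full-rank fixed point

**Theorem 3.2** (No fixed point). Fix $\eta\in(0,1)$, finite $b$ and $S$, and $N\ge2p$. For almost every $Y$, no fixed point satisfies

$$\operatorname{rank}(W_2W_1)=\operatorname{rank}(W_1)\ge2. \tag{4}$$

In particular, $f'(0)=W_2W_1$ has rank below $m$ at every fixed point. A fixed point with injective $W_2$ uses at most one latent dimension.

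The theorem is global and needs no small parameter. It also constrains the algorithm with its sampling noise kept.

**Corollary 3.3** (No learning-rate schedule helps). For such $Y$, let $\theta_{t+1}=\theta_t+\gamma_t\widehat V_t$, where $\widehat V_t$ is the update computed from fresh chains on a uniformly drawn minibatch. Let the rates $\gamma_t>0$ be deterministic and bounded, with $\sum_t\gamma_t=\infty$. Almost surely, $\theta_t$ does not converge to a point satisfying (4).

### 3.3 Step three — a mixed chain still circulates

Call $F=\frac12|z|^2+U$ *admissible* if $U$ is smooth and each derivative of order at least one is bounded. The coder's energy is admissible. Let $\mathcal L=\Delta-\nabla F\cdot\nabla$. Let $\chi_A$ be the polynomially bounded solution, unique up to a constant, of

$$\mathcal L\chi_A=-Az\cdot\nabla F .$$

**Theorem 3.4** (Stationary circulation). For admissible $F$, the stationary chain (1) satisfies, as $\eta\to0$,

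$$\eta^{-1}\mathbb E[z_{k+1}\cdot Az_k]=\eta^2\,T_A(F)+O(\eta^3),\qquad T_A(F)=\frac1{12}\sum_{i,j,l}\pi\big[\partial_{ijl}F\;\partial_{ijl}\chi_A\big]. \tag{5}$$

For the coder, the remainder is uniform on compact sets of $(\theta,y)$.

### 3.4 Step four — every regular maximum becomes a rotation

For regular $\theta$, define $\Omega_*(\theta)\in\mathfrak{so}(m)$ by

$$\langle W_1\Omega_*,W_1A\rangle=\frac1N\sum_aT_A(F_{\theta,y_a})\qquad\text{for all }A\in\mathfrak{so}(m). \tag{6}$$

The left side is an inner product on $\mathfrak{so}(m)$, so the solution is unique.

**Theorem 3.5** (Attracting rotation). Let $N\ge2p$. Let the chains start at the origin, from the prior, or in stationarity. For almost every $Y$ the following hold.

**(i) Maximal rank.** At every regular critical point of $\ell_Y$, the Hessian is nondegenerate transverse to the rotations, and $\Omega_*$ has rank $2\lfloor m/2\rfloor$.

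**(ii) Destination.** Let $\theta^*$ be a regular local maximum of $\ell_Y$. There are a neighbourhood of its rotation orbit and constants $\eta_0,C_0,\kappa>0$ with the following property. For $\eta\le\eta_0$, $b\ge C_0\eta^{-1}\log(1/\eta)$ and any $S$, there are

$$\theta_\eta=\theta^*+O(\eta),\qquad \Omega_\eta=\eta^2\,\Omega_*(\theta^*)+O(\eta^3)\in\mathfrak{so}(m),$$

such that every solution of (2) started in the neighbourhood satisfies, for some $R\in O(m)$,

$$\theta(t)=\theta_\eta\,e^{t\Omega_\eta}R+O(e^{-\kappa t}). \tag{7}$$

**(iii) No fixed point.** For every compact set of regular weights there are $\eta_0,C_0$ such that, under the same conditions on $\eta$ and $b$, the set contains no fixed point.

Such maxima exist. If the data are drawn from the model at regular weights, then $\ell_Y$ has a regular local maximum with probability tending to one as $N\to\infty$.

**Corollary 3.6** (What converges and what drifts). Along (7), the generated distribution converges, and so does the law of the hidden activity $\tanh(W_1z_k)$ for each input. The mean latent response to an input $y$ obeys

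$$\bar z(y;\theta(t))=R^\top e^{-t\Omega_\eta}\,\bar z(y;\theta_\eta)+o(1).$$

For even $m$ and small $\eta$, its time average over training tends to zero.

*Proof.* The first claims follow from (7) and equivariance. For even $m$ the antisymmetric matrix $\Omega_\eta$ is invertible, so $\int_0^te^{-s\Omega_\eta}ds$ is bounded. ∎

## 4 CHECKS

We report no experiments. The following checks are not used in the proofs.

**Cases that should not rotate.** A linear decoder has a quadratic energy, so $T_A=0$. This agrees with the fixed points of Anonymous (2026, Thm. 3.3). With one latent there are no rotations, and the proof of Thm. 3.5(ii) turns a nondegenerate maximum into an attracting fixed point.

**The constant in (5), by a second route.** Treat the energy

$$F=\tfrac12x_1^2+\tfrac12(1+q)x_2^2+\tfrac\alpha6x_1^3+\tfrac\beta2x_1^2x_2$$

as a formal series in $\alpha,\beta$, and take $Ax=(x_2,-x_1)$. Put $r=1-\eta$ and $s=1-\eta(1+q)$. The chain's stationary moment equations give the coefficient of $\alpha\beta$ in the circulation as

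$$\frac{2\eta^3}{(1+r)^2(1-rs)}\Big[\frac{1-s}{1-r^2s}-\frac1{1+r+r^2}\Big]=\frac{q\,\eta^2}{3(2+q)(3+q)}+O(\eta^3).$$

Solving for $\chi_A$ and inserting it in (5) gives the same leading term.

## 5 RELATED WORK, DISCUSSION AND CONCLUSIONS

**Related work.** Updates of the form (2) also train generator networks outside predictive coding (Han et al., 2017; Nijkamp et al., 2020). Non-gradient learning dynamics are known for contrastive divergence (Sutskever and Tieleman, 2010), anisotropic gradient noise (Chaudhari and Soatto, 2018) and sign-flipped plasticity (Ninou et al., 2025). Steady motion along a symmetry is familiar in non-reciprocal systems (Fruchart et al., 2021). Models of representational drift obtain rotational *diffusion* from noisy updates (Qin et al., 2023; Pashakhanloo and Koulakov, 2023). The drift in (7) is directed, and it remains when all update noise is averaged out.

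**Conclusions, answering Q1–Q3.** **A1.** For almost every large training set, the weights cannot stop at a full-rank decoder. **A2.** Full mixing leaves a torque of order $\eta^2$. **A3.** Near a regular maximum the model converges and its latent coordinates rotate, at the rate given by (5) and (6).

**Recommendation.** Judge convergence through $W_1W_1^\top$ and $W_2$, and align latents before comparing checkpoints. To stop the rotation, project the update orthogonally to the vectors $\theta A$. This leaves the evolution of $p_\theta$ unchanged and makes $\theta_\eta$ a fixed point (App. A.7).

**Limitations.** The genericity results need $N\ge2p$ and one tanh layer. The source's CelebA runs use fewer data and Adam, so they are not covered. Degenerate fixed points, such as $\theta=0$, exist, and we do not show that training avoids them. Attraction is proved only locally and for well-mixed chains.

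## A THE THEORY, DERIVED

Throughout, $\gamma=\mathcal N(0,I_m)$, $\rho=1-\eta$, $\tau=\tanh(W_1z)$ and $\tau'=\operatorname{sech}^2(W_1z)$. A weight direction is $\lambda=(A_1,A_2)$, where $A_1$ has rows $\alpha_j$ and $A_2$ has columns $\beta_j$. It changes the decoder by

$$\delta f(z)=\sum_j\big[\beta_j\tau_j+v_j\,(\alpha_j\cdot z)\,\tau'_j\big],\qquad\text{and}\qquad -\langle\lambda,\nabla_\theta F\rangle=(y-f)\cdot\delta f .$$

### A.1 Counting equations and unknowns

Choose $m$ rows of $W_1$. Let $\mathcal M$ be the set of weights for which these rows form a lower triangular matrix with positive diagonal. We call $\mathcal M$ a *slice*. Its dimension is $p-m(m-1)/2<p$.

By LQ factorization, $(s,R)\mapsto sR$ is a diffeomorphism from $\mathcal M\times O(m)$ onto the weights for which the chosen rows are independent. Finitely many slices therefore represent all weights with $\operatorname{rank}W_1=m$.

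The next lemma combines Sard's theorem with a dimension count in the manner of Sontag (2002).

**Lemma A.1.** Let $\mathcal X$ be a $d$-dimensional manifold. Let $u:\mathcal X\times\mathbb R^n\to\mathbb R^q$ be smooth, and analytic in $y$. Suppose that $\lambda\cdot u(x,\cdot)$ is nonconstant for all $x$ and all $\lambda\ne0$. Let $N\ge d+q$ and $u_Y=\frac1N\sum_au(\cdot,y_a)$.

(a) If $d<q$, then $u_Y$ has no zero, for almost every $Y$.

(b) If $d=q$ and $\mathcal B\subset\mathcal X$ is null, then for almost every $Y$ all zeros of $u_Y$ are nondegenerate and lie outside $\mathcal B$.

*Proof.* Suppose the derivative of $u_Y(x)$ in $Y$ is not onto. Then for some unit $\lambda$, every $y_a$ is a critical point of $g=\lambda\cdot u(x,\cdot)$. Since $g$ is analytic and nonconstant, there are multi-indices $\nu_a$ with

$$\partial^{\nu_a}g(y_a)=0,\qquad\nabla\partial^{\nu_a}g(y_a)\ne0 .$$

For fixed multi-indices these conditions define a manifold of triples $(x,\lambda,Y)$. Its dimension is $d+q-1+nN-N<nN$, so its projection to $Y$ is null. Discard these countably many null sets.

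The remaining zeros lie in the set $Z$ of zeros $(x,Y)$ at which the derivative in $Y$ is onto. This is a manifold of dimension $nN+d-q$, which proves (a).

For (b), the degenerate zeros are the critical points of the projection from $Z$ to $Y$, and Sard's theorem applies. The projection $Z\to\mathcal X$ is a submersion, so the preimage of $\mathcal B$ is null in $Z$. As $\dim Z=nN$, that preimage projects to a null set of training sets. ∎

### A.2 The finite chain

Relative to the chain with $W_2=0$, a path of (1) has density

$$\exp\sum_k\Big(\sqrt{\eta/2}\;g(z_k)\cdot\xi_k-\tfrac\eta4|g(z_k)|^2\Big),\qquad g=f'^\top(y-f).$$

The function $g$ is bounded in $z$ and affine in $y$, and its $\theta$-derivatives grow polynomially. Differentiation under the integral shows that $V$ is smooth in $(\theta,y)$ and entire in $y$.

**Lemma A.2.** If $\theta$ is irreducible and $\operatorname{rank}(W_2W_1)=m$, then $\Gamma(y)=\langle\lambda,V(\theta,y)\rangle$ is nonconstant for every $\lambda\neq0$.

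*Proof.* We send $y=tu$ to infinity. Put $x=\eta(W_2W_1)^\top u$. The map $u\mapsto x$ is onto. By avoiding finitely many hyperplanes we can therefore arrange that

- the numbers $r_j=|w_j\cdot x|$ are positive and distinct, and $u\cdot v_j\ne0$;
- $\alpha_j\cdot x\ne0$ whenever $\alpha_j\ne0$;
- $u$ is not orthogonal to any nonzero vector of the form $\beta_j$ or $\sum_j\pm\beta_j$.

**The path.** Let $K=b+S$ and $G_k=\sqrt{2\eta}\sum_{i<k}\rho^{k-1-i}\xi_i$. Work on the event $\max_{i<K}|\xi_i|\le t^{2/3}$. Its complement has probability $O(e^{-t^{4/3}/4})$, and the integrand's second moment is polynomial in $t$. So the complement contributes less than any exponential in $t$.

We have $z_1=tx+G_1$. By induction, uniformly on the event,

$$z_k=t\rho^{k-1}x+G_k+o(1),\qquad1\le k\le K,$$

because every $\tau'_j$, and hence $g$, is exponentially small at such a point. Put $s_j=\operatorname{sign}(w_j\cdot x)$ and

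$$e_{jk}=\exp\big(-2t\rho^{k-1}r_j-2s_jw_j\cdot G_k\big).$$

At $z_k$ we then have $\tau_j-s_j\sim-2s_je_{jk}$ and $\tau'_j\sim4e_{jk}$, again uniformly.

**The update.** Let $\bar\beta=\sum_js_j\beta_j$. If $\bar\beta\ne0$, then $\Gamma(tu)=t\,u\cdot\bar\beta+O(1)$, which is nonconstant.

If $\bar\beta=0$, replace $\tau_j$ by $\tau_j-s_j$ in $\delta f$. Unit $j$ contributes nothing if $\alpha_j=\beta_j=0$. Otherwise its contribution to $(y-f)\cdot\delta f$ at step $k$ is asymptotic to

$$4t^2\rho^{k-1}(u\cdot v_j)(\alpha_j\cdot x)\,e_{jk}\quad\text{if }\alpha_j\ne0,\qquad -2ts_j(u\cdot\beta_j)\,e_{jk}\quad\text{if }\alpha_j=0 .$$

Its expectation is asymptotic to a nonzero constant times a power of $t$ times $e^{-2t\rho^{k-1}r_j}$. Exactly one term has the slowest rate, namely $k=K$ with the smallest contributing $r_j$. So $\Gamma(tu)$ tends to zero and is nonzero for large $t$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.1(a) to $V$ on the open part of each slice where Lemma A.2 holds. There are $p$ equations and fewer than $p$ unknowns. By equivariance, almost every $Y$ has no irreducible fixed point with $\operatorname{rank}(W_2W_1)=m$.

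Now take any fixed point satisfying (4), with common rank $r$. Its equations are

$$\overline{\mathbb E}[(y-f)\tau_j]=0,\qquad\overline{\mathbb E}\big[\big(v_j\cdot(y-f)\big)\tau'_j\,z\big]=0 .$$

Flip the signs of units as needed, and merge units with equal $w_j$ by adding their $v_j$. Then delete units with $w_j=0$ or $v_j=0$. These operations preserve $f$, the chain and the equations.

Finally project $z$ onto the row space of $W_1$. The projected chain is the chain (1) of an $r$-latent coder. We obtain an irreducible fixed point of that coder, with Jacobian of rank $r\ge2$ and at most $p$ parameters. The first paragraph excludes this for each of the finitely many possible sizes. ∎

*Proof of Corollary 3.3.* Let $\sigma_t=\sum_{i\le t}\gamma_i$. Bounded rates give $\sum_t\gamma_t^2/\sigma_t^2<\infty$. The errors $\widehat V_t-V_Y(\theta_t)$ are martingale differences whose conditional variance is locally bounded in $\theta_t$. By the martingale strong law, their $\gamma$-weighted sum is $o(\sigma_t)$ almost surely on bounded trajectories. If $\theta_t\to\theta_\infty$, it follows that

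$$0=\lim_t\,(\theta_{t+1}-\theta_0)/\sigma_t=V_Y(\theta_\infty).\qquad∎$$

### A.3 Mixing, uniformly in the step

Call a smooth family of functions of $z$ *tame* if every derivative, in $z$ and in the parameters, is polynomially bounded in $z$, locally uniformly in the parameters. We consider tame families of admissible energies, with locally uniform admissibility bounds. Let $P$ be the kernel of (1), $\Lambda=1+|z|^r$ with $r\ge2$, and $\|\varphi\|_r=\sup|\varphi|/\Lambda$.

The next lemma uses standard methods (Hairer and Mattingly, 2011; Pardoux and Veretennikov, 2001; Mattingly et al., 2010). We include the proof for the uniformity in $\eta$.

**Lemma A.3.** The following hold uniformly for $\eta\le\frac12$ and parameters in a compact set.

(a) The chain has an invariant law $\mu$ with bounded moments, and $\|P^k\varphi-\mu\varphi\|_r\le Ce^{-\kappa\eta k}\|\varphi\|_r$.

(b) For tame $\varphi$ and a start at the origin or from the prior, the first two parameter derivatives of $\mathbb E\varphi(z_k)$ are bounded uniformly in $k$.

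(c) For tame $\varphi$, the equation $\mathcal L\chi=\varphi-\pi\varphi$ has a unique polynomially bounded solution with $\pi\chi=0$. It is tame. Moreover $\mu\varphi=\pi\varphi+O(\eta)$.

*Proof.* **(a)** Let $L=\sup|\nabla U|$, $n_0=\lceil1/\eta\rceil$ and $Q=P^{n_0}$. We have $|z_k-\rho^kz_0-G_k|\le L$, where $G_k$ is Gaussian with covariance at most $2I$. Hence $P^k\Lambda\le C\Lambda$ and $Q\Lambda\le\Lambda/2+C_1$.

Compare the chain from $z$ with the chain in which $-\nabla U$ is replaced at step $k$ by $-\rho^{k+1}z/(\eta n_0)$. The latter ends at $G_{n_0}$, whose law $\nu$ does not depend on $z$. Its path density relative to the true chain has second moment at most $e^{(L+|z|)^2}$. By Cauchy–Schwarz,

$$\nu(E)^2\le e^{(L+|z|)^2}Q(z,E)\qquad\text{for every Borel set }E.$$

Put $s=\Lambda(z)+\Lambda(z')$. If $s\le8C_1$, we get $Q(z,E)+Q(z',E^c)\ge\varepsilon$ for a constant $\varepsilon\in(0,1)$. The total variation distance $\delta$ between $Q(z,\cdot)$ and $Q(z',\cdot)$ is then at most $1-\varepsilon$.

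Let $\beta=\varepsilon/(2C_1)$ and $[\varphi]=\sup_{z,z'}|\varphi(z)-\varphi(z')|/(2+\beta s)$. A maximal coupling gives

$$|Q\varphi(z)-Q\varphi(z')|\le[\varphi]\,\big(2\delta+\beta(s/2+2C_1)\big).$$

The last factor is at most $2-\varepsilon+\beta s/2$ if $s\le8C_1$, and at most $2+3\beta s/4$ otherwise. So $Q$ contracts $[\cdot]$ by a fixed factor, which gives (a).

**(b)** Split the steps into one short initial block and blocks of length $n_0$. The parameter derivative of a block's log path density is $-\sqrt{\eta/2}\sum_i\partial\nabla U(z_i)\cdot\xi_i$. The second derivative is a similar martingale plus a sum with prefactor $\eta/2$. Since $\eta n_0\le2$, Burkholder's inequality bounds their moments by a polynomial in the starting point.

Differentiated blocks are therefore uniformly bounded from $\|\cdot\|_r$ to some $\|\cdot\|_{r'}$. They also annihilate constants. By (a), each gains a geometric factor from the run of undifferentiated blocks that follows it. The sums in the product rule thus converge uniformly in $k$.

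**(c)** Letting $\eta\to0$ transfers the contraction to the diffusion semigroup $P_t$. This gives uniqueness, and gives the solution $\chi=-\int_0^\infty(P_t\varphi-\pi\varphi)\,dt$ with a polynomial bound. Interior elliptic estimates on balls of radius $(1+|z|)^{-1}$ bound its $z$-derivatives polynomially.

Difference quotients of $\chi$ in a parameter solve Poisson equations of the same kind, with polynomially bounded right sides. Induction gives all parameter derivatives. Finally,

$$0=\eta^{-1}\mu(P\chi-\chi)=\mu\varphi-\pi\varphi+O(\eta).\qquad∎$$

### A.4 The circulation

*Proof of Theorem 3.4.* Let $\varphi=-Az\cdot\nabla F$. Integration by parts gives $\pi\varphi=0$. One step $z\to z'$ satisfies $\mathbb E[z'\cdot Az\mid z]=\eta\varphi(z)$. All remainders below carry polynomial weights.

**Removing the starting law.** We use correctors as in Talay and Tubaro (1990). Taylor's formula gives, for tame $\psi$,

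$$P\psi-\psi=\eta\mathcal L\psi+\eta^2\mathcal L_2\psi+\eta^3\mathcal L_3\psi+O(\eta^4),$$

where the differential operators $\mathcal L_2,\mathcal L_3$ preserve tameness. By Lemma A.3(c), choose $\chi_1,\chi_2$ so that $\mathcal L\chi_1+\mathcal L_2\chi_A$ and $\mathcal L\chi_2+\mathcal L_2\chi_1+\mathcal L_3\chi_A$ are constant. Set

$$\psi=\chi_A+\eta\chi_1+\eta^2\chi_2,\qquad \Psi(z,z')=z'\cdot Az-\psi(z')+\psi(z).$$

Then $\mathbb E[\Psi\mid z]$ is constant up to $O(\eta^4)$. Under $\mu$, the mean of $\Psi$ is $\mathbb E[z'\cdot Az]$. We may therefore compute this mean, up to $O(\eta^4)$, from any starting law with bounded moments. We choose the first-order effective density of Batrouni et al. (1985),

$$\tilde\pi\propto\exp\big(-F+\tfrac\eta4|\nabla F|^2-\tfrac\eta2\Delta F\big).$$

**Midpoint coordinates.** Put $\epsilon=\sqrt{\eta/2}$, $z=x-\epsilon\zeta$ and $z'=x+\epsilon\zeta$. The law of $(x,\zeta)$ is proportional to $e^{H}\,\pi(dx)\gamma(d\zeta)$, where

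$$H=F(x)-F(z)-\epsilon\,\zeta\cdot\nabla F(z)-\epsilon^2\Delta F(z).$$

Since $|H|\le C\epsilon^2(1+|\zeta|^2)$, we may integrate Taylor expansions in $\epsilon$. The normalizing constant is $1+O(\epsilon^2)$.

Write $F_k=\nabla^kF(x)[\zeta,\dots,\zeta]$. The expansion $H=\sum_{k\ge2}\epsilon^kH_k$ has

$$H_2=\tfrac12F_2-\Delta F,\qquad H_3=-\tfrac13F_3+(\Delta F)_1,\qquad H_5=-\tfrac1{30}F_5+\tfrac16(\Delta F)_3,$$

and $H_k$ has the parity of $k$ in $\zeta$. The observable is odd in $\zeta$,

$$\Psi=2\epsilon\,\zeta\cdot X-\tfrac{\epsilon^3}3\nabla^3\psi[\zeta,\zeta,\zeta]+O(\epsilon^5),\qquad X=Ax-\nabla\psi(x).$$

So only the odd part of $e^H$ contributes. That part is $\epsilon^3H_3+\epsilon^5(H_5+H_2H_3)+O(\epsilon^7)$.

**Gaussian moments.** $H_3$ is a Hermite polynomial of pure degree three. Hence

$$\gamma[\zeta_iH_3]=0,\qquad\gamma[\zeta_i\zeta_j\zeta_lH_3]=-2\,\partial_{ijl}F,\qquad\gamma[\zeta_iH_2H_3]=-\tfrac12\,\partial_i\|\nabla^2F\|_F^2 .$$

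Also $\gamma[\zeta_iH_5]=\big(-\frac{15}{30}+\frac36\big)\partial_i\Delta^2F=0$. Therefore

$$\mathbb E\Psi=\epsilon^6\,\pi\Big[-X\cdot\nabla\|\nabla^2F\|_F^2+\tfrac23\sum_{i,j,l}\partial_{ijl}\psi\,\partial_{ijl}F\Big]+O(\epsilon^8).$$

Replacing $\psi$ by $\chi_A$ costs $O(\epsilon^8)$. After this replacement $\operatorname{div}(\pi X)=\pi\,(\varphi-\mathcal L\chi_A)=0$, so the first term vanishes. As $\frac23\epsilon^6=\eta^3/12$, (5) follows. ∎

We will use two properties of $T_A$.

**(T1)** $T_A$ is unchanged by translating $F$. A translation adds a term $v\cdot\nabla F=-\mathcal L(v\cdot z)$ to the Poisson equation, and so changes $\chi_A$ only by a linear function.

**(T2)** The expansion of $T_A$ in powers of $U$ starts at third order. Let $\mathcal L_0=\Delta-z\cdot\nabla$. There is no linear term, and the quadratic term is $\mathcal Q(U,Az\cdot\nabla U)$, where

$$\mathcal Q(U,U')=\tfrac1{12}\sum\gamma\big[\partial_{ijl}U\,\partial_{ijl}(-\mathcal L_0)^{-1}U'\big].$$

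This form is symmetric, as one sees from Hermite expansions, and it is rotation invariant. Differentiating $\mathcal Q(U\circ e^{tA},U\circ e^{tA})$ at $t=0$ shows that the quadratic term vanishes.

### A.5 The scores

**Lemma A.4.** Let $\theta$ be regular. If $\langle\lambda,\nabla_\theta\log p_\theta(y)\rangle$ is constant in $y$, then $\lambda=\theta L$ for some $L\in\mathfrak{so}(m)$.

*Proof.* Scores have mean zero, so the derivative of $p_\theta$ along $\lambda$ vanishes. Now $p_\theta$ is the law of $f(z)$ convolved with a Gaussian. Taking Fourier transforms gives

$$\gamma[\nabla\Phi(f)\cdot\delta f]=0\qquad\text{for all }\Phi\in C_c^\infty(\mathbb R^n).$$

The map $f$ is an embedding, with left inverse $W_1^+\operatorname{artanh}(W_2^+\,\cdot)$. Test functions that vanish on its image show that $\delta f$ is tangent to the image. So $\delta f=f'X$ for a smooth field $X$. General test functions then give $\operatorname{div}X=z\cdot X$.

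Let $\mathbb K$ be the field of functions generated over $\mathbb R$ by the $e^{w_j\cdot z}$. It is closed under differentiation. The monomials in $z$ are linearly independent over $\mathbb K$, because the functions $z^\nu e^{w\cdot z}$ are linearly independent over $\mathbb R$.

Applying $W_2^+$ to $\delta f=f'X$ and dividing by $\tau'$ shows that $W_1X-A_1z$ has entries in $\mathbb K$. So $X=Lz+X^0$, with $L=W_1^+A_1$ and $X^0\in\mathbb K^m$. The divergence equation becomes

$$\operatorname{tr}L+\operatorname{div}X^0=z\cdot X^0+z\cdot Lz .$$

Comparing monomials gives $X^0=0$ and $L^\top=-L$. Then $(W_1L-A_1)z\in\mathbb K^h$ forces $A_1=W_1L$, and $\delta f=f'X$ reduces to $A_2\tau=0$.

The $\tau_j$ are linearly independent, since their derivatives along a generic ray decay at distinct rates. Hence $A_2=0$. ∎

### A.6 The torque is not a combination of scores

**Lemma A.5.** There is a relatively closed, rotation-invariant null set $\mathcal B$ of regular weights with the following property. If $\theta\notin\mathcal B$ is regular and $\langle\lambda,\nabla_\theta\log p_\theta(y)\rangle+T_A(F_{\theta,y})$ is constant in $y$, then $A=0$.

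*Proof.* **Reduction.** Restrict $y$ to the range of $W_2$. Put $c=W_2^\top y$, $G=W_2^\top W_2$ and $B=W_2^+A_2$. Up to a constant, $U=-c\cdot\tau+\frac12\tau\cdot G\tau$. The function in the lemma is

$$\Gamma(c)=\pi\big[(c-G\tau)\cdot(B\tau+\tau'\odot A_1z)\big]+T_A,\qquad c\in\mathbb R^h,$$

where $\odot$ is the entrywise product. Rotations have zero score, so we may take $A_1$ orthogonal to all $W_1L$ with $L\in\mathfrak{so}(m)$.

Call $(W_1,G)$ *good* if $\Gamma$ is constant only when $(B,A_1,A)=0$. Equivalently, some determinant of differences $\Gamma(c)-\Gamma(0)$, taken over a basis of triples and finitely many points $c$, is nonzero. Goodness is open and rotation invariant, and it is defined for every symmetric $G$. Let $\mathcal B$ consist of the regular weights that are not good.

**Analyticity.** Replace $W_1$ by $\epsilon W_1$. The map $(\epsilon,G,c)\mapsto U\in C_b^6$ is analytic for $\epsilon>0$, because $\tanh$ and its derivatives are bounded and holomorphic in a double sector around the real axis. The function $\chi_A$ solves

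$$\gamma\big[e^{-U}\nabla\chi_A\cdot\nabla\psi\big]=\gamma\big[e^{-U}(Az\cdot\nabla U)\,\psi\big]\qquad\text{for all }\psi\in H^1(\gamma).$$

By the Gaussian Poincaré inequality the left side is coercive modulo constants. So $\chi_A$ depends analytically on $U$. So does $12\,T_A=-\sum\int\chi_A\,\partial_{ijl}(\pi\,\partial_{ijl}F)\,dz$.

The determinants are therefore analytic in $(\epsilon,W_2)\in(0,\infty)\times\mathbb R^{n\times h}$. By Fubini's theorem it suffices to show, for almost every $W_1$, that $(\epsilon W_1,0)$ is good for some $\epsilon>0$.

Put $g_{jk}=w_j\cdot w_k$. For almost every $W_1$, the rank is $m$, no two rows are parallel, and the $g_{jj}$ are distinct. Moreover, for each $j$ the numbers $|g_{j1}|,\dots,|g_{jh}|$ are nonzero and distinct. These conditions are scale invariant. Take $G=0$ and suppose $\Gamma$ is constant. Then $\Gamma\equiv\Gamma(0)=0$. The next two steps hold at every scale, so we suppress $\epsilon$ in them.

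**The axes give $B=0$.** At $c=te_j$ the energy is invariant under all orthogonal maps that fix $w_j$. The average of the conjugates of $A$ over this group is zero, so $T_A=0$. Hence

$$\gamma\big[e^{t\tau_j}\big((B\tau)_j+\tau'_j\,\alpha_j\cdot z\big)\big]=0\qquad\text{for all }t.$$

By uniqueness of Laplace transforms, the conditional expectation of the inner bracket given $w_j\cdot z=x$ vanishes. With $r_k=g_{jk}/g_{jj}$, constants $\sigma_k$ and a standard normal $\xi$, this reads

$$\sum_kB_{jk}\,\mathbb E\tanh(r_kx+\sigma_k\xi)+\frac{\alpha_j\cdot w_j}{g_{jj}}\;x\operatorname{sech}^2x=0 .$$

Differentiate in $x$ and let $x\to\infty$. The functions in this sum then have the distinct exact orders $e^{-2|r_k|x}$ and $xe^{-2x}$. So $B=0$ and $\alpha_j\cdot w_j=0$.

**The quadratic terms give $A_1=0$.** By (T2), $T_A=O(|c|^3)$. Gaussian integration by parts gives the quadratic part of $\Gamma$ as

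$$\sum_{j,k}c_jc_k\,(\alpha_j\cdot w_k)\,\gamma[\tau'_j\tau'_k].$$

Since $\gamma[\tau_j'\tau_k']>0$, the matrix $A_1W_1^\top$ is antisymmetric. As $W_1$ has full column rank, $A_1=W_1L$ with $L$ antisymmetric. Our choice of $A_1$ then gives $A_1=0$. What remains is $T_A=0$ for all $c$.

**Two units give $A=0$.** Restore $\epsilon$, and take $c=e_j+e_k$ with $j\neq k$. Put $\bar w=w_j+w_k$ and translate by $z=\zeta+\epsilon\bar w$, using (T1). Up to a constant,

$$F=\tfrac12|\zeta|^2+\epsilon^3U_3+\tfrac12\epsilon^4\,\zeta\cdot Q\zeta+O(\epsilon^5),$$

$$U_3=\tfrac13\sum_{i\in\{j,k\}}(w_i\cdot\zeta)^3,\qquad Q=2\sum_{i\in\{j,k\}}(w_i\cdot\bar w)\,w_iw_i^\top .$$

By Lemma A.3(c), $\chi_A$ is smooth at $\epsilon=0$. Its Taylor coefficients solve Poisson equations for $\mathcal L_0$ with polynomial right sides. They are therefore the polynomials given by formal perturbation.

By (T2), the first possible term of $T_A$ is cubic in $U_3$, of order $\epsilon^9$. It vanishes by the symmetry $\zeta\mapsto-\zeta$. The term of order $\epsilon^{10}$ is quadratic in $U_3$ and linear in $Q$. We now compute it.

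On cubic forms let $D_K=K\zeta\cdot\nabla$ and $(U,U')=\sum\partial_{abc}U\,\partial_{abc}U'$. Then

$$D_I=3,\qquad D_K^*=D_{K^\top},\qquad[D_Q,D_A]=D_{[A,Q]} .$$

At order zero in $U_3$, the function $\chi_A$ is quadratic. To first order in $Q$ its gradient is $-\frac12[A,Q]\zeta$. At first order in $U_3$, its cubic part $\chi^{(3)}$ therefore solves

$$(3+D_Q)\,\chi^{(3)}=D_{A+\frac12[A,Q]}\,U_3+O(Q^2).$$

We have $(U_3,D_QD_AU_3)=\frac12(U_3,D_{[A,Q]}U_3)$. So the part of $(U_3,\chi^{(3)})$ that is linear in $Q$ equals

$$\big(\tfrac16-\tfrac1{18}\big)(U_3,D_{[A,Q]}U_3)=\tfrac13\operatorname{tr}\big(A[Q,M]\big),$$

where

$$M_{aa'}=\sum_{b,c}\partial_{abc}U_3\,\partial_{a'bc}U_3,\qquad\text{that is,}\qquad M=4\sum_{i,l\in\{j,k\}}g_{il}^2\,w_iw_l^\top .$$

Multiplying out gives

$$[Q,M]=8\,g_{jk}(g_{kk}-g_{jj})(g_{jj}g_{kk}-g_{jk}^2)\,(w_jw_k^\top-w_kw_j^\top).$$

Hence

$$T_A=\tfrac49\,\epsilon^{10}\,g_{jk}(g_{kk}-g_{jj})(g_{jj}g_{kk}-g_{jk}^2)\;w_k\cdot Aw_j+O(\epsilon^{11}).$$

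The factors involving $g$ are nonzero, and the $w_j$ span $\mathbb R^m$. So the linear map $A\mapsto\big(\epsilon^{-10}T_A|_{c=e_j+e_k}\big)_{j<k}$ has an injective limit. It is therefore injective for small $\epsilon$, and $A=0$. ∎

### A.7 Attraction and angular velocity

*Proof of Theorem 3.5.* **(i)** Work on the regular part of a slice $\mathcal M$. The set $\mathcal B$ is null and rotation invariant, so it is null within $\mathcal M$. No nonzero rotation vector is tangent to $\mathcal M$. By Lemma A.4, we may apply Lemma A.1(b) to $\nabla_{\mathcal M}\log p_\theta$. For almost every $Y$, the critical points are nondegenerate and avoid $\mathcal B$.

Next let $\Omega$ range over the antisymmetric matrices of one fixed rank below $2\lfloor m/2\rfloor$. They form a manifold of dimension less than $m(m-1)/2$. For $\theta\in\mathcal M\setminus\mathcal B$ consider

$$u(\theta,\Omega,y)=\Big(\nabla_{\mathcal M}\log p_\theta(y),\ \ A\mapsto T_A(F_{\theta,y})-\langle W_1\Omega,W_1A\rangle\Big).$$

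This gives $p$ equations in fewer than $p$ unknowns. It is smooth by Lemma A.3(c) and analytic in $y$ by App. A.6. Lemmas A.5 and A.4 supply the remaining hypothesis of Lemma A.1(a). So $u_Y$ has no zero for almost every $Y$, which proves (i).

**(ii)** Rotate $\theta^*$ into a slice. Choose $C_0$ so that the burn-in error in Lemma A.3(a) is $O(\eta^3)$. Near $\theta^*$, Lemma A.3(c), Prop. 3.1 and Thm. 3.4 give

$$V_Y=\nabla\ell_Y+O(\eta),\qquad\langle V_Y,\theta A\rangle=\eta^2\langle W_1\Omega_*(\theta),W_1A\rangle+O(\eta^3). \tag{8}$$

By Lemma A.3(b), the derivative of $V_Y$ is uniformly Lipschitz. This bound passes to the stationary chain as $k\to\infty$. Interpolation then gives $V_Y-\nabla\ell_Y=O(\sqrt\eta)$ in $C^1$.

For $s\in\mathcal M$, let $\Pi(s)$ be the projection onto the tangent space of $\mathcal M$ along the rotation vectors. Write $V_Y(s)=\overline V(s)+s\,\Omega(s)$ with $\overline V=\Pi V_Y$. This is the decomposition of Krupa (1990). In the coordinates $\theta=sR$, the flow is

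$$\dot s=\overline V(s),\qquad\dot R=\Omega(s)R .$$

Since $\ell_Y$ is rotation invariant, $\Pi\nabla\ell_Y=\Pi\Pi^\top\nabla_{\mathcal M}\ell_Y$. The Jacobian of this field at $\theta^*$ is $\Pi\Pi^\top\nabla^2_{\mathcal M}\ell_Y$. By (i), it is negative definite in the inner product given by $(\Pi\Pi^\top)^{-1}$ at $\theta^*$. In that inner product, on a fixed small ball and for small $\eta$,

$$\big(\overline V(s)-\overline V(s'),\,s-s'\big)\le-\kappa|s-s'|^2,\qquad\overline V(\theta^*)=O(\eta).$$

So the ball is forward invariant and the flow contracts on it. It contains a unique zero $\theta_\eta=\theta^*+O(\eta)$ of $\overline V$, which attracts at rate $\kappa$.

Put $\Omega_\eta=\Omega(\theta_\eta)$. The derivative of $e^{-t\Omega_\eta}R(t)$ is $O(e^{-\kappa t})$, so this matrix converges at that rate. This is (7). Finally $V_Y(\theta_\eta)=\theta_\eta\Omega_\eta$, so (8) gives

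$$\Omega_\eta=\eta^2\Omega_*(\theta_\eta)+O(\eta^3)=\eta^2\Omega_*(\theta^*)+O(\eta^3).$$

**(iii)** Choose $C_0$ so that (8) holds on the compact set. Suppose there are fixed points along a sequence $\eta\to0$. By (8), a limit point has $\nabla\ell_Y=0$ and $\Omega_*=0$. This contradicts (i). ∎

**Existence of maxima.** Let the data be drawn from $p_{\theta_0}$ with $\theta_0$ regular. By Lemma A.4 the Fisher information is positive definite on a slice through the orbit of $\theta_0$. The expected log-likelihood therefore has a strict local maximum there. The uniform law of large numbers on a small ball gives an interior local maximum of $\ell_Y$, with probability tending to one. Since $Y$ has a density, it avoids the exceptional null set almost surely.

**Removing the rotation.** Subtracting from $V_Y$ its orthogonal projection onto the rotation vectors preserves equivariance and leaves $\overline V$ unchanged. So $s(t)$ and $p_{\theta(t)}$ are unchanged. At $\theta_\eta$ the field is itself a rotation vector, so the corrected field vanishes there.
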